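# Muckenhoupt Conditions and Sievers's Estimate of the Rank Scale Parameter

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sievers (1982) showed that the Wilcoxon scale parameter $\int f^2$ of a linear model can be estimated consistently whenever it is finite, using differences of residuals and a window of order $n^{-1/2}$. This paper determines how far that result extends to $\gamma=\int\varphi'(F)f^2$. The scores $\varphi$ are monotone, locally absolutely continuous and satisfy Hoeffding's integrability condition. The number of regressors is fixed.

The Koul–Sievers–McKean extension of the estimate is consistent for every density with $\gamma<\infty$ if and only if $\varphi'$ is a Muckenhoupt $A_\infty$ weight. The same condition is necessary and sufficient for the rank statistic to be asymptotically linear with slope $\gamma$ for all such densities and all Noether designs. For bounded designs, a weak reverse Hölder inequality is necessary and sufficient, both for linearity and for consistency of a second extension based on a duplicated sample. Normal, logrank and Winsorized Wilcoxon scores satisfy the second condition but not the first. Under the $A_\infty$ condition alone, windows of any order strictly between $n^{-1}$ and $n^{-1/2}$ can make the first estimate inconsistent.

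## 1. INTRODUCTION

Consider the model $Y_i=\beta_0+x_i'\beta+e_i$, $1\le i\le n$, where the errors are independent with common density $f$, cdf $F$ and quantile function $Q$. Rank procedures with score function $\varphi$ are standardized by

$$\gamma=\int w(F(y))f(y)^2\,dy=\int_0^1 g(u)w(u)\,du,\qquad w=\varphi',\quad g=f\circ Q. \tag{1.1}$$

For Wilcoxon scores, $w=1$, Sievers (1982) gave a consistent estimate whose only condition on $f$ amounts to $\gamma<\infty$. The question considered here is which other scores have this property.

Let $Z_1,\dots,Z_n$ be residuals and let $h=t/\sqrt n$. Koul, Sievers and McKean (1987) extended the equally weighted form of Sievers's estimate to

$$\hat\gamma=\sum_{k=2}^{n-1}\frac{\#\{i:|Z_i-Z_{(k)}|\le h\}}{2nh}\Big[\varphi\Big(\frac kn\Big)-\varphi\Big(\frac{k-1}n\Big)\Big]. \tag{1.2}$$

The terms $k=1,n$ are omitted because they may be infinite. For bounded scores they can be restored without affecting any result below.

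A second extension is suggested by Section 4 of Sievers's paper, where the two-sample method of Lehmann (1963) is applied to two copies of the residuals. Let $R_i^-$ and $R_i^+$ be the ranks of $Z_i$ and $Z_i+h$ among these $2n$ numbers, and put

$$\tilde\gamma=\frac1{nh}\sum_{i=1}^n\Big[\varphi\Big(\frac{R_i^+}{2n+1}\Big)-\varphi\Big(\frac{R_i^-}{2n+1}\Big)\Big]. \tag{1.3}$$

For $w=1$, both estimates reduce to Sievers's up to negligible terms.

The existing theory for general scores restricts $f$. Consistency of (1.2) is known for bounded scores and uniformly continuous, positive densities; see Koul, Sievers and McKean (1987) and Koul (2002). The role of $\gamma$ goes back to Chernoff and Savage (1958). In regression it rests on asymptotic linearity. This is known under finite Fisher information (Jurečková 1969; Heiler and Willers 1988), and for bounded scores with uniformly continuous densities (Koul 2002). The results below remove every restriction on $f$ except $\gamma<\infty$, and identify exactly the scores for which this is possible.

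The mechanism is as follows. Suppose $Q$ maps an interval $I$ into a single window. Then $I$ contributes about $|I|\int_Iw/(2h)$ to $\hat\gamma$. Its contribution to $\gamma$ can be as small as $(\int_I\sqrt w)^2/h$, by the equality case of the Cauchy–Schwarz inequality. Comparing the two gives a reverse Hölder inequality.

The same inequality governs the minimal operator of Cruz-Uribe and Neugebauer (1995) and Cruz-Uribe, Neugebauer and Olesen (1997). Lemma 5.2 is a variant of their weighted norm inequality, and Lemma 5.3 uses the standard test function of that theory. The connection with rank statistics appears to be new.

## 2. MAIN RESULTS

The theorems are stated here and proved in the Appendix. Throughout, $\varphi$ is nonconstant, nondecreasing and locally absolutely continuous on $(0,1)$. It satisfies the condition of Hoeffding (1973),

$$\int_0^1\kappa w<\infty,\qquad \kappa(u)=\sqrt{u(1-u)}.$$

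By Minkowski's inequality, $\sigma^2=\operatorname{var}\varphi(U)$ is finite for $U$ uniform.

Set $w=0$ outside $(0,1)$, and write $w(E)=\int_Ew$ and $\Psi(E)=\int_E\sqrt w$. Note that $\Psi((0,1))^2\le\pi\int\kappa w<\infty$. For an interval $I$, let $LI$ be the concentric interval of length $L|I|$.

**ASSUMPTION (S)** For some $A$, $\;|I|\,w(I)\le A\,\Psi(I)^2$ for all intervals $I\subset(0,1)$.

**ASSUMPTION (W)** For some $A$, $\;|I|\,w(I)\le A\,\Psi(2I)^2$ for all compact intervals $I$ with $2I\subset(0,1)$.

Assumption (S) is equivalent to $w\in A_\infty$ on $(0,1)$ (Strömberg and Wheeden 1985). Assumption (W) is the corresponding weak reverse Hölder inequality; see Kinnunen, Kurki and Mudarra (2021). Only the displayed forms will be used.

The design is a triangular array in $\mathbb R^p$, with $p\ge0$ fixed. It is standardized so that $\sum x_i=0$ and $\sum x_ix_i'=I_p$. The case $p=0$ is the one-sample model.

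**ASSUMPTION (D1)** (Noether design) $\;\max_i|x_i|\to0$.

**ASSUMPTION (D2)** (Bounded design) $\;\max_i|x_i|=O(n^{-1/2})$.

Sievers's design conditions give (D1) after standardization.

Up to a common constant, the residuals at $\beta+b$ are $Z_i(b)=e_i-x_i'b$. Let $R_i(b)$ be their ranks, with ties broken by any fixed rule. Write $\hat\gamma(b,t)$ and $\tilde\gamma(b,t)$ for the estimates, and put

$$T_n(b)=\sum_i x_i\,\varphi\big(R_i(b)/(n+1)\big).$$

Consider the following properties. Each is required for every $K\ge1$, with suprema over $|b|\le K$ and $1/K\le t\le K$.

$$\sup|\hat\gamma(b,t)-\gamma|\xrightarrow{P}0, \tag{2.1}$$

$$\sup|\tilde\gamma(b,t)-\gamma|\xrightarrow{P}0, \tag{2.2}$$

$$\sup|T_n(b)-T_n(0)+\gamma b|\xrightarrow{P}0. \tag{2.3}$$

The first two give consistency for any fit with $\hat\beta-\beta=O_P(1)$. They allow any data-dependent $t$ for which $t$ and $1/t$ are bounded in probability, such as Sievers's quantile.

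Property (2.3) justifies the usual variance formula. The rank estimate $\hat\beta_R$ of Jaeckel (1972) minimizes a convex function having subgradient $-T_n(b)$ at $\beta+b$. For monotone square-integrable scores and designs satisfying (D1), $T_n(0)$ converges in law to $N(0,\sigma^2I_p)$ (Hájek and Šidák 1967, Chapter V). Integrating (2.3) and using convexity shows that $\hat\beta_R-\beta$ converges in law to $N(0,\sigma^2\gamma^{-2}I_p)$.

**THEOREM 2.1** Let (S) and (D1) hold and let $\gamma<\infty$. Then (2.1), (2.2) and (2.3) hold.

**THEOREM 2.2** Let (W) and (D2) hold and let $\gamma<\infty$. Then (2.2) and (2.3) hold.

Neither class of scores can be enlarged. All limits of random variables in the next three theorems are in probability.

**THEOREM 2.3** If (S) fails, there is a density with $\gamma<\infty$ having the following properties.

(a) In the one-sample model, $\hat\gamma\to\infty$ along a subsequence, uniformly for $t$ in compact subsets of $(0,\infty)$.

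(b) For some two-sample designs satisfying (D1), either $T_n(b)\to-\infty$ for all $b>0$, or $T_n(b)\to\infty$ for all $b<0$. Hence the positive or the negative part of $\hat\beta_R-\beta$ tends to zero, and there is no nondegenerate normal limit.

**THEOREM 2.4** If (W) fails, there are a density with $\gamma<\infty$ and a subsequence along which the following hold.

(a) In the one-sample model, $\tilde\gamma\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$.

(b) For two samples of equal size, $bT_n(b)\to-\infty$ for all $b\ne0$. Hence $\hat\beta_R-\beta\to0$.

In parts (b) the variance formula itself fails, so no better estimate of $\gamma$ can repair it. Together the four theorems give the main result.

**COROLLARY 2.1** The table gives the necessary and sufficient condition on the scores for each property to hold for all densities with $\gamma<\infty$ and all designs in the stated class.

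| Property | Designs | Condition |
|---|---|---|
| (2.1), consistency of $\hat\gamma$ | (D1), (D2) or one-sample | (S) |
| (2.2), consistency of $\tilde\gamma$ | (D2) or one-sample | (W) |
| (2.3), linearity | (D1) | (S) |
| (2.3), linearity | (D2) | (W) |

For Wilcoxon scores in the one-sample model, a mean and variance calculation shows that any window with $h\to0$ and $nh\to\infty$ gives consistency. Over the class (S), Sievers's order $n^{-1/2}$ cannot be reduced in this way.

**THEOREM 2.5** Let $h_n$ be constants with $nh_n\to\infty$ and $\sqrt n\,h_n\to0$. There are scores satisfying (S), with $0\le w\le1$, and a density with $\gamma<\infty$, such that the one-sample estimate $\hat\gamma$ with window $h_n$ tends to infinity along a subsequence.

## 3. APPLICATION TO PARTICULAR SCORES

**REMARK 3.1**

(i) Assumption (S) holds if $w$ is bounded away from zero and infinity, or if $w=|u-u_0|^a$ with $a>-1$.

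(ii) Assumption (S) forces $\varphi$ to be bounded and strictly increasing.

(iii) Assumption (W) holds if $w$ is nonincreasing on $(0,u_0)$ and nondecreasing on $(u_0,1)$ for some $u_0\in[0,1]$. It also holds if $w$ is the indicator of an interval.

(iv) Assumption (W) fails for some strictly increasing $\varphi\in C^\infty[0,1]$.

*Proof:* The first part of (i) is immediate. For the second, the mean of $|u-u_0|^a$ over $I$ is comparable to $(\sup_I|u-u_0|)^a$, and likewise with $a/2$ in place of $a$.

For (ii), taking $I=(0,1)$ gives boundedness. Inequality (5.5) below shows that $w$ cannot vanish on an interval.

In the first case of (iii), for almost every $u\in I$ we have $w\ge w(u)$ on one component of $2I\setminus I$. Thus $\Psi(2I)\ge\frac12|I|\operatorname{ess\,sup}_I\sqrt w$. If $w=1_E$ and $I$ meets the interval $E$, then $\Psi(2I)\ge\min(|I|/2,|E|)\ge|I||E|/2$.

For (iv), take a smooth bump $\chi\ge0$ supported in $[-1,1]$ and put
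$$w(u)=e^{-1/u}+\sum_{j\ge2}e^{-j^2}\chi\big(4^j(u-2^{-j})\big).$$
If $I$ has center $2^{-j}$ and length $2^{-j-2}$, then $|I|w(I)/\Psi(2I)^2$ is of order $2^j$. ∎

Thus normal, logrank and Winsorized Wilcoxon scores satisfy (W) but not (S). For normal scores, $\hat\gamma$ fails even for a smooth density.

**REMARK 3.2** For $\varphi=\Phi^{-1}$, the density in Theorem 2.3(a) can be taken positive, infinitely differentiable and uniformly continuous on the line.

*Proof:* Let $a_j=\exp(-16^j)$. Choose smooth $\chi_j$ with values in $[0,1]$, equal to one on $[a_j^3,a_j]$ and supported in $[a_j^3/2,2a_j]$. Put
$$g(u)=u(1-u)+\sum_{j\ge1}2^{-j}\sqrt{u/a_j}\,\chi_j(u),\qquad Q(u)=\int_{1/2}^u\frac1g.$$
The gaps between the supports ensure that $Q$ maps onto the line. The density $f=g\circ Q^{-1}$ is positive, smooth and vanishes at infinity. Since $w(u)=O(1/u)$ near zero, $\gamma<\infty$.

We have $Q(a_j)-Q(a_j^3)\le2^{j+1}a_j$. Take $n=\lceil(j2^ja_j)^{-2}\rceil$, so that $na_j^3\to0$ and $na_j\to\infty$. With probability tending to one, the smallest $\lceil na_j/2\rceil$ errors lie within $h$ of each other. Since $\Phi^{-1}(u)\sim-\sqrt{2\log(1/u)}$ as $u\to0$,
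$$\hat\gamma\ge\frac{a_j}{4h}\big[\Phi^{-1}(a_j/2)-\Phi^{-1}(1/n)\big]\ge\frac{c\,2^j}{tj}$$
for large $j$, with a constant $c>0$. ∎

## 4. LEHMANN'S ESTIMATE WITH GENERAL SCORES

Regard $\Lambda(h)=h\tilde\gamma$ as a function of $h$. It is nondecreasing, and $n\Lambda(h)/2$ is the centered two-sample rank statistic comparing the shifted residuals with the original ones. For fixed $z>0$, Lehmann's confidence interval construction gives
$$\Delta_U=\inf\{h>0:\Lambda(h)\ge z/\sqrt n\},\qquad \gamma^*=z/(\sqrt n\,\Delta_U).$$
This is the analogue of Sievers's nearest neighbor estimate.

**COROLLARY 4.1** The estimate $\gamma^*$ is consistent for all densities with $\gamma<\infty$, all designs satisfying (D2) and all fits with $\hat\beta-\beta=O_P(1)$ if and only if (W) holds.

*Proof:* Under (W), $\sqrt n\,\Lambda(t/\sqrt n)\to t\gamma$ in probability for each $t>0$. Hence $\sqrt n\,\Delta_U\to z/\gamma$. If (W) fails, Theorem 2.4(a) gives $\sqrt n\,\Delta_U\to0$ along a subsequence. ∎

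The window method and the duplicated-sample method therefore agree for Wilcoxon scores but have different ranges of validity in general. For designs satisfying only (D1), (S) is sufficient and (W) is necessary for (2.2). The exact condition in that case is not determined here.

## 5. APPENDIX

Fix $K\ge1$. The letter $C$ denotes constants not depending on $n,u,b,t$. Put $U_i=F(e_i)$ and $\rho=\sqrt{w(F)}\,f$. By change of variables,

$$\int\rho^2=\gamma,\qquad \Psi(F(J))=\int_J\rho\quad\text{for every interval }J. \tag{5.1}$$

Write $Z_i=Z_i(b)$. Define three step functions of $u$, each with an associated integer $k$ and order statistic $y$.

- $\hat D(u)=\#\{i:|Z_i-y|\le h\}/(2nh)$, where $k=\lceil nu\rceil$ and $y=Z_{(k)}$. Set $\hat D=0$ if $k=1$ or $n$.
- $\tilde D(u)=(k^--k^+)/(nh)$, where $k=\lfloor(2n+1)u\rfloor$ and $k^\pm=\#\{i:R_i^\pm\le k\}$. Here $y$ is the $k$th smallest of the $2n$ pooled numbers.
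- $V(u)=\sum x_i[1\{R_i(b)\le k\}-1\{R_i(0)\le k\}]$, where $k=\lfloor(n+1)u\rfloor$ and $y=Z_{(k)}$.

The last two vanish if $\min(u,1-u)<1/(2n+1)$. Writing differences of $\varphi$ as integrals of $w$ gives
$$\hat\gamma=\int\hat Dw,\qquad\tilde\gamma=\int\tilde Dw,\qquad T_n(0)-T_n(b)=\int Vw.$$

**LEMMA 5.1** Let (D1) hold. For almost every $u$, the quantities $\hat D(u)-g(u)$, $\tilde D(u)-g(u)$ and $V(u)-g(u)b$ tend to zero in probability, uniformly in $|b|\le K$ and $1/K\le t\le K$.

*Proof:* For almost every $u$, $F$ has derivative $g=g(u)\in(0,\infty)$ at $y_0=Q(u)$. Fix such a $u$. Let $c_i$ and $\delta_i$ be constants with $\sum c_i^2\le1$, $\max|\delta_i|\to0$ and $\sum\delta_i^2=O(1)$. The sum
$$\sum c_i\big[1\{e_i\le y_0+\delta_i\}-1\{e_i\le y_0\}-g\delta_i\big]$$
has mean $o(\sum|c_i\delta_i|)=o(1)$. Its variance is at most $\max|F(y_0+\delta_i)-u|\to0$.

It follows that, uniformly for $(s,b)$ in bounded sets,

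$$\sum c_i\big[1\{Z_i(b)\le y_0+s/\sqrt n\}-1\{e_i\le y_0\}-g\,(s/\sqrt n+x_i'b)\big]\xrightarrow{P}0, \tag{5.2}$$

and likewise with strict inequality. To see this, treat the positive and negative $c_i$ separately and put $z_i=(n^{-1/2},x_i)$. Bracket the indicators using $\delta_i=z_i'\theta\pm\epsilon|z_i|$, with $\theta$ in a finite $\epsilon$-net. The bracketing error is at most $2g\epsilon\sqrt{p+1}$.

Taking $c_i=n^{-1/2}$ gives
$$n^{-1/2}\big(\#\{Z_i\le y_0+s/\sqrt n\}-nu\big)=\xi_n+gs+o_P(1),$$
where $\xi_n=O_P(1)$ does not depend on $(s,b)$. Since $g>0$, each of the three order statistics $y$ is $y_0+O_P(n^{-1/2})$, uniformly in $(b,t)$. Differencing in $s$ proves the claim for $\hat D$. It also proves the claim for $\tilde D$, because $k^--k^+$ lies between the numbers of $Z_i$ in $(y-h,y)$ and in $[y-h,y]$.

Finally, take for $c_i$ a coordinate of $x_i$, and use its absolute value to dispose of ties at $y$. This gives
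$$\sum x_i1\{R_i(b)\le k\}=\sum x_i1\{e_i\le y_0\}+gb+o_P(1)$$
uniformly in $b$, which proves the claim for $V$. ∎

For any one of the three functions, let $D_n^*(u)$ be the supremum of its modulus over $(b,t)$. Let $E_n(u)$ be the supremum of its error in Lemma 5.1. For any nonrandom $H\ge0$ with $\int Hw<\infty$,
$$E_n\le\min(E_n,H+Kg)+(D_n^*-H)_+.$$
If $\gamma<\infty$, the expected $w$-integral of the first term tends to zero by dominated convergence. The corresponding property among (2.1)–(2.3) therefore follows if, for each $\epsilon>0$, some such $H$ satisfies

$$\limsup_n P\Big(\int(D_n^*-H)_+\,w>\epsilon\Big)\le\epsilon. \tag{5.3}$$

### Proof of THEOREM 2.1

Suppose an interval $I$ satisfies $|I|w(I)\le A\Psi(I)^2$. The Cauchy–Schwarz inequality gives

$$\Psi(E)\le\tfrac12\Psi(I)\qquad\text{if }E\subset I\text{ and }|E|\le|I|/(4A). \tag{5.4}$$

Now assume (S) and let $L\ge1$. One can pass from $LI\cap(0,1)$ to $I$ in a bounded number of steps, each removing at most the fraction $1/(4A)$ of the length. Hence $\Psi(LI)\le C_L\Psi(I)$, and another use of (S) gives

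$$|I|\,w(LI)\le C_L'\,\Psi(I)^2. \tag{5.5}$$

**LEMMA 5.2** Let (S) hold, $\gamma<\infty$ and $L\ge1$. There is $G\ge0$ with $\int Gw<\infty$ such that $|F(J)|/|J|\le1+G(u)$ whenever $J$ is a compact interval of positive length and $u\in LF(J)$.

*Proof:* Let $M$ be the uncentered Hardy–Littlewood maximal operator. For integers $r\ge0$, let $\mathcal J_r$ be the family of components of $\Omega_r=\{Mf>8^r\}$. Each $J\in\mathcal J_r$ satisfies
$$8^r/2\le|F(J)|/|J|\le8^r.$$
For the lower bound, cover compact subsets of $J$ by subintervals on which the mean of $f$ exceeds $8^r$, with overlap at most two. If the upper bound failed, a slightly larger interval would lie in $\Omega_r$.

These bounds give $|J\cap\Omega_{r+1}|\le|J|/4$. Also, the sets $J\setminus\Omega_{r+1}$ are pairwise disjoint as $r$ and $J\in\mathcal J_r$ vary. Put
$$G=\sum_{r\ge0}\sum_{J\in\mathcal J_r}8^{r+1}1_{LF(\bar J)}.$$
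If $8^r<|F(J')|/|J'|\le8^{r+1}$, then $J'\subset\bar J$ for some $J\in\mathcal J_r$, and $LF(J')\subset LF(\bar J)$. So $G$ has the required pointwise property. By (5.5), (5.1) and the maximal theorem in $L^2$,
$$\int Gw\le C\sum_{r,J}\frac1{|J|}\Big(\int_J\rho\Big)^2\le C\sum_{r,J}\int_{J\setminus\Omega_{r+1}}(M\rho)^2\le C\gamma.\qquad∎$$

For independent real variables $\xi_i$ and constants $c_i$, symmetrization followed by Doob's inequality gives
$$E\sup_y\Big|\sum c_i\big(1\{\xi_i\le y\}-P(\xi_i\le y)\big)\Big|\le4\Big(\sum c_i^2\Big)^{1/2}.$$
Let $m_i=K(|x_i|+n^{-1/2})$, so that $\sum m_i^2\le C$. Define
$$\nu(y)=\sum m_i1\{|e_i-y|\le m_i\},\qquad\lambda(y)=\max_i\frac{F(y+m_i)-F(y-m_i)}{2m_i}.$$
Apply the last inequality to $e_i$ and to $e_i\pm m_i$, and recall that $\sum x_i=0$. With probability at least $1-\epsilon$, for all $y$,

$$\nu(y)\le C(1+\lambda(y)),\quad\Big|\sum x_i1\{e_i\le y\}\Big|\le C,\quad|\#\{e_i\le y\}-nF(y)|\le C\sqrt n. \tag{5.6}$$

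Work on this event. Fix $u,b,t$, and let $y$ be the order statistic belonging to one of the three functions. If $|e_i-y|>m_i$, then $e_i$, $Z_i$ and $Z_i\pm h$ lie strictly on the same side of $y$. There are at most $\sqrt n\,\nu(y)/K$ other indices. In the respective cases it follows that
$$\hat D(u)\le\nu(y),\qquad\tilde D(u)\le\nu(y),\qquad|V(u)|\le\nu(y)+C.$$
The last bound uses the middle part of (5.6) at $y$ and at $e_{(k)}$.

The same observation gives $|nu-\#\{e_i\le y\}|\le1+\sqrt n\,\nu(y)$. Therefore
$$|u-F(y)|\le C(1+\lambda(y))/\sqrt n.$$
Suppose $\lambda(y)>1$, and let $J=[y-m_i,y+m_i]$ attain the maximum defining it. Then $F(y)\in F(J)$ and $|F(J)|\ge2\lambda(y)/\sqrt n$. So $u\in LF(J)$ for a constant $L$.

Lemma 5.2 now gives $\lambda(y)\le1+G(u)$ in all cases. Thus $D_n^*\le C(1+G)$ on the event (5.6). Since (S) implies $\int w<\infty$, (5.3) holds. ∎

### Proof of THEOREM 2.2

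For an interval $I\subset[0,1]$, let $d_I(u)$ be the distance from $u$ to $\mathbb R\setminus I$. Split $I$ into the intervals $P$ on which $2^{-r-1}|I|\le d_I\le2^{-r}|I|$, taking two for each $r\ge1$. The intervals $2P$ lie in the interior of $I$ and have bounded overlap. By (W),

$$\int d_Iw\le2\sum_P|P|w(P)\le2A\Big(\sum_P\Psi(2P)\Big)^2\le C\Psi(I)^2. \tag{5.7}$$

By (D2), choose $\delta=C/\sqrt n$ so that $|x_i'b|+h\le\delta/2$ for all $i,b,t$. For the order statistic $y$ belonging to $\tilde D(u)$ or $V(u)$, put
$$n_-=\#\{e_i<y-\delta/2\},\qquad n_+=\#\{e_i\le y+\delta/2\}.$$
For $\tilde D$, both $k^-$ and $k^+$ lie in $[n_-,n_+]$, and their sum is $k$. For $V$, the sets $\{i:R_i(b)\le k\}$ and $\{i:R_i(0)\le k\}$ both have size $k$. Both contain the indices of the $n_-$ smallest errors and are contained in those of the $n_+$ smallest. In either case the modulus of the function at $u$ is at most

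$$Cn^{-1/2}\big[1+\min(nu-n_-,\;n_+-nu)\big]. \tag{5.8}$$

Let $J_j=[j\delta,(j+2)\delta]$ for integer $j$, and let $s=s(u)=\sup_jd_{F(J_j)}(u)$. Note that $s\le\min(u,1-u)$. Some $J_j$ contains $[y-\delta/2,y+\delta/2]$. For this $j$, either $F(j\delta)\ge u-s$ or $F((j+2)\delta)\le u+s$. Hence
$$n_-\ge\#\{U_i<u-s\}\qquad\text{or}\qquad n_+\le\#\{U_i\le u+s\}.$$
These two binomial counts do not depend on $(b,t)$, and their variances are at most $4n\kappa(u)^2$. Also $n^{-1/2}\le C\kappa(u)$ wherever $\tilde D$ or $V$ is nonzero. So (5.8) gives

$$D_n^*(u)\le C_1\big[s(u)/\delta+\kappa(u)\zeta_n(u)\big],\qquad E\zeta_n(u)^2\le C. \tag{5.9}$$

Fix $\lambda>2$. Call $J_j$ good if $|F(J_j)|\le\lambda\delta$ and $F(J_j)\subset[1/\lambda,1-1/\lambda]$. Let $B_n$ be the union of the other intervals $J_j$. Put $H=C_1\lambda(1_{[1/\lambda,1-1/\lambda]}+\kappa)$. By (5.7) and (5.1),
$$\delta^{-1}\int d_{F(J_j)}w\le C\int_{J_j}\rho^2.$$
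Thus (5.9) yields
$$E\int(D_n^*-H)_+\,w\le C\int_{B_n}\rho^2+\frac C\lambda\int\kappa w,$$
with $C$ independent of $\lambda$.

A point at which $F'<\lambda/2$ and $1/\lambda<F<1-1/\lambda$ lies outside $B_n$ for large $n$. By the reverse Fatou lemma, $\limsup_n\int_{B_n}\rho^2$ is at most the integral of $\rho^2$ over
$$\{f\ge\lambda/2\}\cup\{F\notin(1/\lambda,1-1/\lambda)\}.$$
This integral tends to zero as $\lambda\to\infty$, which proves (5.3). ∎

### Proof of THEOREM 2.3

Two lemmas are needed. The first constructs the densities and is also used for Theorem 2.4.

**LEMMA 5.3** Let $I_j\subset(0,1)$ be intervals with $\Psi(I_j)>0$ and $\sum|I_j|<\infty$. Let $\epsilon_j>0$ satisfy $\sum\Psi(I_j)^2/\epsilon_j<\infty$. Then some density with $\gamma<\infty$ has $|Q(I_j)|\le\epsilon_j$ for all $j$.

*Proof:* Put
$$g_j=\frac{2\Psi(I_j)\,1_{I_j}}{\epsilon_j\big(\sqrt w+\Psi(I_j)/|I_j|\big)},\qquad g=\kappa+\sum_jg_j.$$
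Then $\int_{I_j}1/g_j=\epsilon_j$ and $\int g_jw\le2\Psi(I_j)^2/\epsilon_j$. Almost every point lies in finitely many $I_j$, so $g<\infty$ almost everywhere.

The function $Q(u)=\int_0^u1/g$ is therefore strictly increasing and absolutely continuous. By change of variables it is the quantile function of the density equal to $g\circ Q^{-1}$ on its range. For this density $\gamma=\int gw<\infty$. ∎

**LEMMA 5.4** Suppose (S) fails, and let $A\ge1$. There is $c>0$ for which there are arbitrarily short compact intervals $I$, at distance at least $c|I|$ from $0$ and $1$, with $|I|w(I)>A\Psi(I)^2$.

*Proof:* Let $\theta=1/(4A)$, $r=\lceil8A\rceil$ and $c=\theta^{r+1}$. Suppose that all intervals so placed, of length at most some $\ell_0<1/4$, satisfy $|I|w(I)\le A\Psi(I)^2$.

For $v\le\ell_0$, apply (5.4) to $I=[cv,v]$ and $E=[cv,\theta v]$. This gives $\Psi(I)\le2\Psi([\theta v,v])$. By the Cauchy–Schwarz inequality, $w(I)\le4A\,w([\theta v,v])$. With $w_m=w([\theta^{m+1}v,\theta^mv])$, it follows that
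$$w_m+\dots+w_{m+r}\le4Aw_m\qquad(m\ge0).$$
So one of $w_{m+1},\dots,w_{m+r}$ is at most $w_m/2$. Iteration gives $w((0,v])\le8Aw_0$.

Now let $I$ have endpoints $a<v$, with $|I|\le\ell_0/2$ and $a<c|I|$. Then $v\le\ell_0$ and $a<\theta v$. Hence
$$|I|w(I)\le8Avw_0\le16A^2\Psi([\theta v,v])^2\le16A^2\Psi(I)^2.$$
The same argument applies near $1$, so this bound holds for all intervals of length at most $\ell_0/2$. Cutting an arbitrary interval into $\lceil2/\ell_0\rceil$ equal parts proves (S), a contradiction. ∎

Fix $j$ and apply Lemma 5.4 with $A=8^j$. Let $I=[u_0,u_1]$ run through the intervals it supplies, with $\ell=|I|\to0$. Put $\kappa_I=\max_I\kappa$, so that $\kappa_I^2\ge\ell/4$.

On the $c\ell/2$-neighborhood $I^\circ$ of $I$, the function $\kappa$ lies between a fixed positive multiple of $\kappa_I$ and $2\kappa_I$. Since $\kappa w$ is integrable, $\kappa_Iw(I^\circ)\to0$. In particular $\ell w(I)\to0$.

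Choose an integer $n$ with
$$2^j\le\sqrt n\,\ell\,w(I)\le2^{j+1},$$
and put $\eta=j\kappa_I/\sqrt n$ and $I^*=[u_0-\eta,u_1+\eta]$. Then $\eta/\ell\le\kappa_Iw(I)\to0$ and $n\eta=j^2\kappa_I^2/\eta\to\infty$. Moreover,
$$\sqrt n\,\Psi(I^*)^2\le2\sqrt n\,\Psi(I)^2+4\sqrt n\,\eta\,w(I^*)\le4\cdot4^{-j}+o(1).$$

For each $j$ we can therefore fix $I=I_j$ and $n=n_j>n_{j-1}$ so that
$$I^*\subset I^\circ,\qquad|I^*|\le2^{-j},\qquad n\ell\ge n\eta\ge j,\qquad\sqrt n\,\Psi(I^*)^2\le5\cdot4^{-j}.$$
Take the density given by Lemma 5.3 for the intervals $I_j^*$ and $\epsilon_j=1/(j\sqrt{n_j})$.

(a) For $v\in I^*$, the count $\#\{U_i\le v\}$ has standard deviation at most $2\kappa_I\sqrt n=2n\eta/j$. By Chebyshev's inequality, with probability at least $1-8/j^2$,
$$\#\{U_i<u_0-\eta\}<nu_0,\qquad\#\{U_i\le u_1+\eta\}\ge nu_1.$$
On this event $Q(I^*)$ contains at least $n\ell$ errors. They include $e_{(k)}$ for every $k=\lceil nu\rceil$ with $u\in I$, and these $k$ lie in $[2,n-1]$. If $t\ge1/j$, all these errors are within $h$ of each other. Hence $\hat\gamma\ge\ell w(I)/(2h)\ge2^{j-1}/t$.

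(b) Suppose that for infinitely many $j$ the left half of $I_j$ carries at least half of $w(I_j)$, and retain only those $j$. The other case is symmetric, with $b<0$.

Consider $N\ge2m$ observations, of which the first $m=n_j$ form one sample. Thus $x_i=\tau(1\{i\le m\}-m/N)$, where $\tau^2=N/(m(N-m))\in[1/m,2/m]$. Then
$$T_N(0)-T_N(b)=\tau\sum_{i\le m}\Big[\varphi\Big(\frac{R_i(0)}{N+1}\Big)-\varphi\Big(\frac{R_i(b)}{N+1}\Big)\Big].$$
For $b>0$, every term is nonnegative and nondecreasing in $b$.

Let $N\to\infty$ with $j$ fixed. Almost surely, $R_i(0)/(N+1)\to U_i$ and $R_i(2/j)/(N+1)\to F(e_i-2\epsilon_j)$. The latter limit is less than $u_0$ when $U_i\in I$. So there is $N_j\ge2n_j$ with the following property. For each $N\ge N_j$, with probability at least $1-1/j$, every $i\le m$ with $U_i$ in the last quarter of $I$ contributes at least $w(I)/2$ to the sum at $b=2/j$.

Since $m\ell\ge j$, there are at least $m\ell/5$ such indices with probability tending to one as $j\to\infty$. On these events $T_N(0)-T_N(2/j)\ge2^j/10$.

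Take the $N_j$ increasing, and use $m=n_j$ for $N$ from $N_j$ up to the next such value. These designs satisfy (D1). As $T_N(0)=O_P(1)$, we obtain $T_N(b)\to-\infty$ for every $b>0$. Finally, $T_N(b)<0$ implies $\hat\beta_R-\beta\le b$ by convexity. ∎

### Proof of THEOREM 2.4

Let $N=2^{j+2}$. Choose $I_0$ with $2I_0\subset(0,1)$ and $|I_0|w(I_0)>N^28^j\Psi(2I_0)^2$. Cut $I_0$ into $N$ equal parts, and let $I=I_j$ be a part with the largest value of $w(I)$. Writing $\ell=|I|$, we have
$$5I\subset(0,1),\qquad|3I|\le2^{-j},\qquad\ell\,w(I)>8^j\Psi(3I)^2.$$

Put $\kappa_j=\max_{3I}\kappa$. The first inclusion gives $\sqrt\ell\le\kappa_j\le2\min_I\kappa$, so $\kappa_jw(I)\to0$ and $\ell w(I)\to0$. For large $j$, choose an even $n=n_j$ with $2^j\le\sqrt n\,\ell\,w(I)\le2^{j+1}$. Then $\kappa_j\sqrt n=o(n\ell)$ and $n\ell\to\infty$.

With $\epsilon_j=1/(j\sqrt{n_j})$ we have $\Psi(3I_j)^2/\epsilon_j\le2j4^{-j}$. Take the density given by Lemma 5.3 for the intervals $3I_j$. Call the indices with $U_i\in3I$ the cluster. Their errors are within $\epsilon_j$ of each other.

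Let $\mathcal P$ be the first or the second half of the indices. Chebyshev's inequality on finite grids, together with monotonicity in $v$, gives

$$\sup_{v\in3I}\big|\#\{i\in\mathcal P:U_i\le v\}-nv/2\big|=o_P(n\ell). \tag{5.10}$$

All remainders below are uniform in $u\in I$.

(a) For $t>1/j$, every unshifted member of the cluster precedes every shifted member. So either all the unshifted members have pooled rank at most $k$, or no shifted member does. By (5.10), either
$$k^-\ge n(u+\ell)-o_P(n\ell)\qquad\text{or}\qquad k^+\le n(u-\ell)+o_P(n\ell).$$
Since $k^-+k^+=2nu+O(1)$, with probability tending to one $k^--k^+\ge n\ell$ throughout $I$. Thus $\tilde\gamma\ge\ell w(I)/h\ge2^j/t$.

(b) Let $x_i=n^{-1/2}$ on the first half of the indices and $x_i=-n^{-1/2}$ on the second. Let $c(b)$ be the number of first-sample indices with $R_i(b)\le k$. Then $V(u)=2n^{-1/2}(c(b)-c(0))$, which is nonnegative for all $u$ when $b>0$.

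For $u\in I$, (5.10) gives $c(0)=nu/2+o_P(n\ell)$. For $b>1/j$, all first-sample members of the cluster precede all second-sample members. So either all the former have rank at most $k$, or none of the latter does. In both cases $c(b)\ge n(u+\ell)/2-o_P(n\ell)$.

Hence, with probability tending to one, $V\ge\sqrt n\,\ell/2$ on $I$ and $T_n(0)-T_n(b)\ge2^{j-1}$. Exchanging the samples treats $b<0$. The conclusions follow from $T_n(0)=O_P(1)$ and convexity. ∎

### Proof of THEOREM 2.5

For $j\ge1$, cut $B_j=[2^{-j-1},2^{-j}]$ into cells of equal length $d_j$, to be chosen below. On a cell with midpoint $v$, put $w(u)=(2|u-v|/d_j)^2$. Put $w=1$ on $[1/2,1)$, regarded as one more cell.

On any subinterval of a cell, the mean of $\sqrt w$ is at least one quarter of its supremum. Any other interval splits into such subintervals, each with supremum one. Therefore (S) holds with $A=16$, whatever the $d_j$.

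The core of a cell of $B_j$ is its concentric subinterval of length $2^{-j}d_j$. Put $g=8^j$ on these cores and $g=1$ elsewhere, and define $Q$ by $Q'=1/g$. The cores in $B_j$ have total length $4^{-j}/2$, and $w\le4^{-j}$ on them. Thus $\gamma\le1+\sum2^{-j}<\infty$.

Fix $j$. Let $n\to\infty$ and $d_j\to0$ so that $d_j/h_n\to\infty$ and $d_j\sqrt n\to0$. Let $\mathcal C$ consist of the indices for which $U_i$ lies in the middle half of a core in $B_j$. Then $|\mathcal C|/n\to4^{-j-1}$ in probability. Conditionally on $i\in\mathcal C$, two facts hold.

First, for large $n$ the density equals $8^j$ on $[e_i-h_n,e_i+h_n]$. Since $nh_n\to\infty$, with probability tending to one this window contains at least $8^jnh_n$ errors.

Second, given $U_i$, the variable $R_i-1$ is binomial. Its law is unimodal with atoms $O(n^{-1/2})$. Since $nd_j\to\infty$ and $nd_j=o(\sqrt n)$, the ratio $R_i/n$ is asymptotically uniform modulo $d_j$. It lies in $B_j$ with probability tending to one. So with probability at least $1-2/j-o(1)$, it lies in $B_j$ at distance at least $d_j/j$ from every midpoint, with $(R_i-1)/n$ also in $B_j$. In that case $w\ge j^{-2}$ on $[(R_i-1)/n,R_i/n]$.

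By Markov's inequality, for large $n$ at least $4^{-j-2}n$ indices have both properties, with probability at least $1-5/j$. On this event
$$\hat\gamma\ge4^{-j-2}n\cdot\frac{8^j}2\cdot\frac1{nj^2}=\frac{2^j}{32j^2}.$$
The event does not depend on the cell lengths in the other blocks. Choosing such an $n=n_j>n_{j-1}$, and the corresponding $d_j$, for each $j$ completes the proof. ∎
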